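# One-Shot Projection-Free Optimization without Smoothness: Submodularity Is Easier than Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest projection-free online methods use one linear optimization per round and one stochastic gradient, taken at the point being played. We determine the optimal dimension-free regret of these *one-shot* methods for Lipschitz objectives. For stochastic monotone DR-submodular maximization we propose Multiscale Frank-Wolfe, which needs no smoothness. Its $(1-1/e)$-regret is $O(T^{5/8})$, which we prove optimal, and its regret at every smaller ratio is $O(\sqrt T\log T)$. The best previous $(1-1/e)$-regret bounds were $O(T^{3/4})$ with linear optimization and $O(T^{2/3})$ with projections. No comparable algorithm exists for concave maximization: at every positive ratio, the regret is $\Omega(T^{3/4})$ even for one fixed monotone function with exact gradients. Offline, with feasible gradient queries, accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-2})$ linear optimizations for DR-submodular functions and $\Omega(\epsilon^{-4})$ for concave ones. Against an adversary this advantage disappears.

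## 1. Introduction

On many constraint sets, optimizing a linear function is much cheaper than projecting. Likewise, sampling a gradient is often much cheaper than computing it. Chen, Harshaw, Hassani and Karbasi (2018) asked for online algorithms that make both savings, for convex and for continuous DR-submodular objectives. Their Meta-Frank-Wolfe has $O(\sqrt T)$ regret but uses $T^{3/2}$ gradients and linear optimizations per round. For i.i.d. objectives they proposed One-Shot Frank-Wolfe, which uses one of each and observes the gradient only where it plays.

Their analysis treats the two function classes in parallel. In both, smoothness makes the gradient change slowly, so a running average can follow it. This leaves open how well a one-shot method can do, whether it needs smoothness, and whether the two classes are equally hard.

We show that diminishing returns can replace smoothness, while concavity cannot. Along an increasing path, every partial derivative of a DR-submodular function decreases. We exploit this without estimating the gradient. Instead, we make the oracle's answers match an infeasible gradient ascent sequence in all partial sums, coordinate by coordinate.

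**Our contributions.**

- We give an algorithm that finds a point of expected value $(1-1/e)\mathrm{OPT}-\epsilon$ from $O(\epsilon^{-2})$ stochastic gradients at feasible points and $O(\epsilon^{-2}\log^2\epsilon^{-1})$ linear optimizations. The bounds involve neither the dimension nor a smoothness constant.
- Its one-shot version has stochastic $(1-1/e)$-regret $O(T^{5/8})$. A matching lower bound holds even for players who know the constraint set and have unlimited computation.
- We prove $\Omega(T^{3/4})$ lower bounds, at every positive ratio, for a fixed monotone concave function and for adversarial DR-submodular functions.

The resulting minimax $\alpha$-regrets of one-shot players are as follows.

| Setting | Concave, fixed $\alpha\in(0,1]$ | DR-submodular, $\alpha=1-1/e$ | DR-submodular, fixed $\alpha\in(0,1-1/e)$ |
|---|---|---|---|
| Adversarial | $\Theta(T^{3/4})$ | $\Theta(T^{3/4})$ | $\Theta(T^{3/4})$ |
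| Stochastic | $\Theta(T^{3/4})$ | $\Theta(T^{5/8})$ | $\tilde\Theta(T^{1/2})$ |

The $O(T^{3/4})$ upper bounds follow from earlier work and assume bounded gradient estimates.

## 2. Related Work

Hazan and Kale (2012) obtained $O(T^{3/4})$ regret for convex losses with one linear optimization per round. Weibel et al. (2026), Sinha (2026) and Aggarwal (2026) proved that this rate is optimal for adversarial loss sequences. Aggarwal's bound covers randomized players and general oracle budgets. These are the closest results to our oracle lower bounds, which concern approximate regret and a single fixed objective. Offline, $O(\epsilon^{-2})$ linear optimizations suffice for nonsmooth convex problems if subgradients may be queried *outside* the constraint set (Thekumparampil et al., 2020; Asgari and Neely, 2022). We show that such queries are necessary for that rate.

For smooth monotone DR-submodular functions, the averaging method of Mokhtari et al. (2018) takes $O(\epsilon^{-3})$ iterations. Hassani et al. (2020) and Zhang et al. (2020) reach $O(\epsilon^{-2})$ samples under additional regularity of the sampled functions. Zhang et al. (2022) reach it with projections.

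With gradients only at played points, Chen et al. (2018) stated a stochastic $(1-1/e)$-regret bound of $O(T^{2/3})$. Pedramfar et al. (2023) reported an error in that analysis and proved $O(T^{3/4})$. Indeed, for $f(x)=x$ on $[0,1]$, One-Shot Frank-Wolfe plays $(t-1)/T$ and earns less than $T/2$. Pedramfar and Aggarwal (2024; 2026, Table 2) obtain $O(T^{2/3})$ with stronger access to the constraint set, such as projections.

We borrow several ideas. Coupling gradient steps to a linear oracle through their accumulated difference is due to Asgari and Neely (2022). We combine it with the dyadic decomposition behind the Rademacher–Menshov inequality, and with gradient queries at running sums as in Cutkosky (2019). Nikolaou and Terzi (2026) pay for exploration with a surplus over $1-1/e$ under a cardinality constraint. We create such a surplus on general convex sets. Our lower bounds draw on the chain functions of Nemirovski and Yudin (1983), the sparsity argument of Jaggi (2013), and the symmetry gap of Vondrák (2013). They also use shift averaging and reference runs, as do Pedramfar and Aggarwal (2026).

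## 3. Preliminaries

Functions are defined on a box $\mathcal X=\prod_{i=1}^n[0,b_i]$. Norms are Euclidean, and inequalities and positive parts are coordinatewise. A differentiable $f$ is *monotone* if $\nabla f\ge0$. It is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. For a function with both properties, integrating along increasing segments gives

$$
f(u)-f(x)\le\langle\nabla f(x),(u-x)_+\rangle,\qquad f(y)-f(x)\ge\langle\nabla f(y),y-x\rangle\ \text{ for }x\le y. \tag{1}
$$

In round $t$ the player chooses $x_t\in\mathcal K$ and observes a stochastic gradient at $x_t$. In the *adversarial setting*, $f_1,\dots,f_T$ are fixed in advance, and the $\alpha$-regret is

$$
\alpha\max_{u\in\mathcal K}\sum_t f_t(u)-\mathbb E\sum_t f_t(x_t).
$$

In the *stochastic setting*, the $f_t$ are i.i.d. with mean $f$, and the $\alpha$-regret is

$$
\alpha T\max_{u\in\mathcal K}f(u)-\mathbb E\sum_t f(x_t).
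$$

The *objective* means $f_t$ in the first setting and $f$ in the second. We write $\alpha_*=1-1/e$.

**Assumption 1.** The set $\mathcal K\subseteq\mathcal X$ is convex and compact, contains $0$, and lies in the ball of radius $R$ about $0$.

**Assumption 2.** The objective is nonnegative, monotone and continuously differentiable.

**Assumption 3.** Given the past, the stochastic gradient $\tilde\nabla f(x)$ at any $x\in\mathcal K$ is unbiased for the gradient of the objective, and $\mathbb E\|\tilde\nabla f(x)\|^2\le G^2$.

A *projection-free* player knows $\mathcal X,R,G,T$, but accesses $\mathcal K$ only through an oracle that returns some maximizer of a given linear function. For every value of its random seed, it must play feasible points on every instance and for every such oracle. It is *one-shot* if it makes at most one call per round. Minimax rates are taken over all dimensions. Our lower bounds use dimension polynomial in the horizon, the oracle budget and $1/\alpha$.

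## 4. Main Results

### 4.1 Adversarial Online Setting

Against an adversary, neither diminishing returns nor a weak benchmark improves on the convex rate.

**Theorem 1** (Proof in Appendix C). *Let $\alpha\in(0,1]$ and $1\le N\le\alpha T^2/36$. For every projection-free player making at most $N$ oracle calls, there is a DR-submodular instance satisfying Assumptions 1–3 with adversarial $\alpha$-regret*

$$
\Omega\big(\alpha^{5/4}GR\,T/N^{1/4}\big).
$$

*This holds even if each $f_t$ is revealed in full after its round.*

For one-shot players the bound is $\Omega(T^{3/4})$. Known tools match it for $\alpha\le\alpha_*$ and bounded gradient estimates. Zhang et al. (2022) show that

$$
\alpha_*f(u)-f(x)\le\alpha_*\mathbb E\langle\nabla f(zx),u-x\rangle
$$

when $z$ has density $e^{z-1}/\alpha_*$ on $[0,1]$. Weibel et al. (2026) give linear regret $O(GR\sqrt B)$ over $B$ steps with $B$ calls per step. As in Pedramfar and Aggarwal (2024), let each step be a block of $B\approx\sqrt T$ rounds, and play $zx$ in one random round of the block. The regret is then $O(GR\,T^{3/4})$. Alternating between two copies lets the calls be spread one per round.

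### 4.2 Stochastic Online Setting

Algorithm 1 builds an increasing path $x_k$ from oracle answers $v_k$, as continuous greedy does. It also runs gradient ascent on an auxiliary point $w_k$, which need not be feasible and is never queried. The differences $w_k-v_k$ are accumulated at every dyadic time scale. Their total $p_k$ serves as both the oracle's objective and a penalty on $w_k$.

For $N$ a power of two, the *dyadic intervals* are the sets $\{(l-1)2^j+1,\dots,l2^j\}\subseteq[N]$. Each index lies in $H=1+\log_2N$ of them. Let $\Pi$ be the projection onto the ball of radius $R$, which is only a rescaling.

> **Algorithm 1: Multiscale Frank-Wolfe**
>
> **Input:** a power of two $N$, a sampling rate $\gamma\in(0,1]$, a bonus weight $\delta\in[0,1]$.
>
> 1. Set $\eta=\frac{R\sqrt\gamma}{2G\sqrt N}$, $\lambda=\frac{2G}{R\sqrt N}$, $\rho=(1+\frac{1+\delta}N)^{-1}$ and $x_0=w_0=d_0=0$.
> 2. If $\delta=0$, set $b\equiv0$. Otherwise let $q$ be the average of $\lceil1/\delta\rceil$ stochastic gradients at $0$, scaled down to norm $G$ if it is longer. Set $\mu=G/(R\sqrt\delta)$ and $b(x)=\delta(q-\mu x)_+$.
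> 3. For $k=1,\dots,N$:
>    - $p_k\gets\sum_{\text{dyadic }I\ni k}\ \sum_{s\in I,\,s<k}(w_s-v_s)$
>    - $v_k\gets\arg\max_{v\in\mathcal K}\langle p_k,v\rangle$
>    - $w_k\gets\Pi\big(w_{k-1}+\eta(d_{k-1}-\lambda p_k)\big)$
>    - $x_k\gets x_{k-1}+v_k/N$
>    - Draw $\xi_k\sim\mathrm{Bernoulli}(\gamma)$, and query the gradient at $x_k$ if $\xi_k=1$.
>    - $d_k\gets\rho^{N-k+1}\big(\xi_k\tilde\nabla f(x_k)/\gamma+b(x_k)\big)$
>
> **Output:** $x_N$.

Every $x_k$ is a convex combination of $0$ and oracle answers, so it is feasible. Apart from the oracles, a step takes $O(nH)$ time and memory. The bonus $b$ rewards the first small amount of mass on each useful coordinate. This forces some overlap with the optimum, which raises the ratio above $\alpha_*$ at a small additive cost.

**Theorem 2** (Proof in Appendix B). *Under Assumptions 1–3, if $f$ is DR-submodular, then Algorithm 1 satisfies*

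$$
\mathbb Ef(x_N)\ge(1-e^{-1-\delta})\max_{\mathcal K}f-GR\left(3\delta^{3/2}+\frac2{\sqrt{\gamma N}}+\frac{10H}{\sqrt N}\right).
$$

Taking $\delta=0$ and $\gamma=H^{-2}$ gives additive error $\epsilon GR$ with $O(\epsilon^{-2}\log^2\epsilon^{-1})$ oracle calls and, in expectation, $O(\epsilon^{-2})$ gradients.

Early points of the path have low value, so an online player should visit them rarely.

> **Algorithm 2: One-Shot Multiscale Frank-Wolfe**
>
> Set $z_{-1}=0$. In epoch $j=0,1,\dots$, run Algorithm 1 with $(N,\gamma,\delta)=(2^j,\gamma_j,\delta_j)$ and call its output $z_j$. Obtain each initial sample by playing $0$. Then spend one round on each step $k$, playing $x_k$ if $\xi_k=1$ and $z_{j-1}$ otherwise.

**Theorem 3** (Proof in Appendix B). *Suppose Assumptions 1–3 hold and $f$ is DR-submodular. With $\delta_j=2^{-j/4}$ and $\gamma_j=\delta_j/5$, the stochastic $\alpha_*$-regret of Algorithm 2 is*

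$$
O(GR\,T^{5/8}).
$$

*For $\zeta\in(0,\alpha_*)$, with $\delta_j=0$ and $\gamma_j=\zeta$, its stochastic $(\alpha_*-\zeta)$-regret is $O\big(GR\sqrt T(\zeta^{-1/2}+\log T)\big)$.*

The next theorem shows that concavity gives no such guarantee, and that the exponent $5/8$ is exact.

**Theorem 4** (Proof in Appendices D and E). *The following bounds hold on instances satisfying Assumptions 1–3.*

*(a) Let $\alpha\in(0,1]$ and $N\ge1$. For every projection-free player making at most $N$ oracle calls, there is an instance with a fixed concave $f$ and $\alpha$-regret $\Omega(\alpha GR\,T/N^{1/4})$. The player may observe exact values and gradients at its plays.*

*(b) Let $\zeta\in[0,10^{-5}]$ and let $T$ exceed an absolute constant. For every player, even one who knows $\mathcal K$, there is a distribution over monotone DR-submodular functions with stochastic $(\alpha_*-\zeta)$-regret*

$$
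\Omega\big(GR\min\{T^{5/8},\sqrt{T/\zeta}\}\big).
$$

*The player may observe $f_t(x_t)$ and $\nabla f_t(x_t)$ exactly.*

The proof of (a) bounds every play separately. Offline concave maximization with feasible queries therefore needs $\Omega(\epsilon^{-4})$ oracle calls, whatever finite gradient budget is allowed. The hard functions in Theorems 1 and 4 are not uniformly smooth.

Two simple examples give the remaining optimality claims, for fixed $\alpha>0$ and $G=R=1$.

*Samples.* Let $\mathcal K$ be the nonnegative part of the unit ball. Let $f_t(x)=x_{i_t}$, with $i_t$ uniform on a hidden random set of $s=\lceil4T/\alpha^2\rceil$ coordinates. The optimum is $s^{-1/2}$. Any play has expected value at most $\sqrt T/s+(n-T)^{-1/2}$, counting seen and unseen coordinates separately. For large $n$ the gap is $\Omega(T^{-1/2})$ in every round.

*Oracle calls.* On $\{x\in\mathbb R^k_+:\sum_ix_i\le1\}$, let $f(x)=k^{-3/2}\sum_i(1-e^{-kx_i})$. The optimum is $\alpha_*k^{-1/2}$, while points in the hull of $N$ vertices have value at most $Nk^{-3/2}$. Taking $k=\lceil4N/\alpha\rceil$ gives a gap of $\Omega(N^{-1/2})$.

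## References

- Aggarwal, V. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- Asgari, K. and Neely, M. J. Projection-free non-smooth convex programming. arXiv preprint, 2022.
- Chen, L., Harshaw, C., Hassani, H., and Karbasi, A. Projection-free online optimization with stochastic gradient: From convexity to submodularity. ICML, 2018.
- Cutkosky, A. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- Hassani, H., Karbasi, A., Mokhtari, A., and Shen, Z. Stochastic conditional gradient++. *SIAM J. Optim.*, 2020.
- Hazan, E. and Kale, S. Projection-free online learning. ICML, 2012.
- Jaggi, M. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- Mokhtari, A., Hassani, H., and Karbasi, A. Conditional gradient method for stochastic submodular maximization: Closing the gap. AISTATS, 2018.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
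- Nikolaou, I. and Terzi, E. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
- Pedramfar, M. and Aggarwal, V. From linear to linearizable optimization. NeurIPS, 2024.
- Pedramfar, M. and Aggarwal, V. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2026.
- Pedramfar, M., Quinn, C. J., and Aggarwal, V. A unified approach for maximizing continuous DR-submodular functions. NeurIPS, 2023.
- Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Thekumparampil, K. K., Jain, P., Netrapalli, P., and Oh, S. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. NeurIPS, 2020.
- Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
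- Zhang, M., Shen, Z., Mokhtari, A., Hassani, H., and Karbasi, A. One sample stochastic Frank-Wolfe. AISTATS, 2020.
- Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.

## A. Multiscale Tracking Theorem

The upper bounds rest on a statement about linear rewards. It restricts the variation of the mean rewards, but not that of the noise.

**Theorem 5.** *Let $p_k,v_k,w_k$ follow their updates in Algorithm 1, driven by random vectors $d_k$. Suppose that, given the history before $d_k$ is drawn, $d_k$ has mean $g_k$ and second moment at most $\Gamma^2$. Suppose also that the vector $\nu$ with entries*

$$
\nu_i=|g_{N,i}|+\sum_{k<N}|g_{k,i}-g_{k+1,i}|
$$

*always satisfies $\|\nu\|\le V$. If $\eta=R/(\Gamma\sqrt N)$ and $\lambda=V/(2R\sqrt N)$, then for every fixed $u\in\mathcal K$,*

$$
\mathbb E\sum_{k=1}^N\langle g_k,u-v_k\rangle\le R\sqrt N\,(\Gamma+2HV).
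$$

*Proof.* Define $w_{N+1}$ by the same update with $p_{N+1}=0$. The optimality condition of the projection gives

$$
2\eta\langle d_{k-1}-\lambda p_k,u-w_k\rangle\le\|u-w_{k-1}\|^2-\|u-w_k\|^2-\|w_k-w_{k-1}\|^2.
$$

Add $2\eta\langle d_{k-1},w_k-w_{k-1}\rangle\le\eta^2\|d_{k-1}\|^2+\|w_k-w_{k-1}\|^2$ and sum over $k\le N+1$. Since $w_0=d_0=0$,

$$
\sum_{k=1}^N\langle d_k,u-w_k\rangle+\lambda\sum_{k=1}^N\langle p_k,w_k-u\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_{k=1}^N\|d_k\|^2. \tag{2}
$$

Put $r_k=w_k-v_k$, so that $\|r_k\|\le2R$. Define

$$
S_i=\sum_{\text{dyadic }I}\Big(\sum_{k\in I}r_{k,i}\Big)^2,\qquad S=\sum_iS_i.
$$

Expanding the squares and using $\langle p_k,v_k\rangle\ge\langle p_k,u\rangle$, we get

$$
S=2\sum_k\langle p_k,r_k\rangle+H\sum_k\|r_k\|^2\le2\sum_k\langle p_k,w_k-u\rangle+4HNR^2. \tag{3}
$$

Every prefix of $[N]$ is a disjoint union of at most $H$ dyadic intervals. By Cauchy–Schwarz, $|\sum_{s\le k}r_{s,i}|\le\sqrt{HS_i}$ for all $k$ and $i$. Summation by parts in each coordinate then gives, on every sample path,

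$$
\sum_k\langle g_k,r_k\rangle\le\sum_i\nu_i\sqrt{HS_i}\le V\sqrt{HS}\le\frac{\lambda S}2+\frac{HV^2}{2\lambda}. \tag{4}
$$

The point $w_k$ is determined before $d_k$ is drawn, so $\mathbb E\langle d_k,u-w_k\rangle=\mathbb E\langle g_k,u-w_k\rangle$. Since $u-v_k=(u-w_k)+r_k$, inequalities (2)–(4) yield

$$
\mathbb E\sum_k\langle g_k,u-v_k\rangle\le\frac{R^2}{2\eta}+\frac{\eta N\Gamma^2}2+2\lambda HNR^2+\frac{HV^2}{2\lambda}.
$$

Substituting $\eta$ and $\lambda$ finishes the proof. ∎

## B. Proofs of Theorems 2 and 3

Let $u$ maximize $f$ on $\mathcal K$. By Assumption 3, $\|\nabla f\|\le G$ on $\mathcal K$, so $0\le f(u)-f(0)\le GR$.

**Proof of Theorem 2.** For $\delta>0$, define

$$
F(x)=f(x)+\delta\sum_i\int_0^{x_i}(q_i-\mu s)_+\,ds,\qquad\Delta=\delta^2\mu R^2+\delta R\|q-\nabla f(0)\|.
$$

For $\delta=0$, put $F=f$ and $\Delta=0$. The function $F$ is monotone and DR-submodular, with $\nabla F=\nabla f+b$ and $F(0)=f(0)$. Rescaling $q$ does not increase its distance from $\nabla f(0)$, so $\mathbb E\|q-\nabla f(0)\|\le G\sqrt\delta$. Therefore

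$$
0\le F-f\le\tfrac12\delta^{3/2}GR,\qquad\mathbb E\Delta\le2\delta^{3/2}GR. \tag{5}
$$

We claim that for every $x\in\mathcal K$,

$$
(1+\delta)\big(f(u)-f(x)\big)\le\langle\nabla F(x),u\rangle+\Delta. \tag{6}
$$

Let $g=\nabla f(x)$. By (1), the left side is at most $\sum_i(1+\delta)g_i(u_i-x_i)_+$. If $x_i\ge\delta u_i$, the $i$th term is at most $(1-\delta^2)g_iu_i\le g_iu_i$. If $x_i<\delta u_i$, then

$$
g_i\le\partial_if(0)\le(q_i-\mu x_i)_++\mu\delta u_i+|q_i-\partial_if(0)|.
$$

In this case the term is at most $(g_i+b_i(x))u_i+\delta^2\mu u_i^2+\delta u_i|q_i-\partial_if(0)|$. Summing over $i$ proves (6).

Put $D_k=f(u)-F(x_k)$. Since $v_k\ge0$ and $F\ge f$, inequalities (1) and (6) give

$$
N(D_{k-1}-D_k)\ge\langle\nabla F(x_k),v_k\rangle\ge(1+\delta)D_k-\Delta-\langle\nabla F(x_k),u-v_k\rangle.
$$

Let $a_k=\rho^{N-k+1}$ and $g_k=a_k\nabla F(x_k)$. Unrolling the recursion yields

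$$
D_N\le\rho^ND_0+\Delta+\frac1N\sum_k\langle g_k,u-v_k\rangle. \tag{7}
$$

We now check the hypotheses of Theorem 5. The vector $d_k$ has conditional mean $g_k$ and second moment at most $(G/\sqrt\gamma+G)^2\le4G^2/\gamma$. Fix a coordinate $i$ and put $c_k=\partial_iF(x_k)$. The $c_k$ are nonnegative and nonincreasing, while the $a_k$ increase within $(0,1]$. Hence

$$
|a_kc_k-a_{k+1}c_{k+1}|\le(c_k-c_{k+1})+(a_{k+1}-a_k)c_1.
$$

It follows that $\nu_i\le2c_1\le2\partial_iF(0)$, and so $\|\nu\|\le4G$. Theorem 5 applies with $\Gamma=2G/\sqrt\gamma$ and $V=4G$. It bounds the expectation of the last term in (7) by $GR\big(2/\sqrt{\gamma N}+8H/\sqrt N\big)$.

Finally, $0\le(1+z)^{-1}-e^{-z}\le z^2/2$ for $z\ge0$, which gives $\rho^N\le e^{-1-\delta}+2/N$. Since $0\le D_0\le\min\{f(u),GR\}$, we have $\rho^ND_0\le e^{-1-\delta}f(u)+2GR/N$. Substituting these bounds and (5) into (7) proves the theorem. ∎

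**Proof of Theorem 3.** Let $E_j$ be the additive error in Theorem 2 for epoch $j$. Both parameter choices satisfy $\gamma_j=\zeta+\delta_j/5$ and $\delta_{j-1}\ge\delta_j$, where $\zeta=0$ for the first choice. Also, $1-e^{-1-\delta}\ge\alpha_*+\delta/5$ on $[0,1]$.

The coins of epoch $j\ge1$ are independent of $z_{j-1}$, and rewards are nonnegative. Each step of the epoch therefore earns, in expectation, at least

$$
(1-\gamma_j)\big[(\alpha_*+\delta_j/5)f(u)-E_{j-1}\big]\ge(\alpha_*-\zeta)f(u)-E_{j-1}.
$$

Each initial sample, and each round of epoch $0$, has regret at most $GR$. Only epochs with $2^{j-1}\le T$ begin.

With the first choice, $E_j=O(GR\,2^{-3j/8})$ and there are $O(2^{j/4})$ initial samples. Epoch $j$ thus costs $O(GR\,2^{5j/8})$. With the second choice, it costs $O\big(GR\,2^{j/2}(\zeta^{-1/2}+j)\big)$. Summing over the epochs gives both bounds. ∎

## C. Proof of Theorem 1

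We work with radius $\sqrt2$ and $G=1$; rescaling gives the general case. It suffices to bound the expected regret of each deterministic player on a random instance.

**The constraint set.** Let $k$ be even, and put $r=\alpha/(48k^2)$ and $\tau=r/(4k^2)$. Choose disjoint $k$-element sets $S_1,\dots,S_k\subseteq[n]$ uniformly at random. Let

$$
u_0=0,\qquad u_m=\frac1k\mathbf 1_{S_1\cup\dots\cup S_m},\qquad\lambda_m=1-\frac m{2k}.
$$

The *vertices of level $m$* are $\lambda_m(u_{m-1}+e_i)$ for $i\in S_m$. They have norm at most $\sqrt2$, and their average is $\lambda_mu_m$.

Let $\mathcal K\subseteq[0,1]^n$ be the down-closed convex hull of all vertices and of the small ball $\{x\ge0:\|x\|\le r\}$. It contains $u^*=u_k/2$.

On a query $c$, the oracle maximizes $\langle c_+,\cdot\rangle$ over the vertices and the small ball. Ties go first to the ball, then to the lowest level and index. It then sets to zero the coordinates where $c<0$. This is an exact oracle for $\mathcal K$. If $c_+=0$, it returns $0$. Otherwise we normalize $\|c_+\|=1$.

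**Blind queries.** We will divide the game into stages $m=1,\dots,k$. In stage $m$, the sets $S_1,\dots,S_m$ are called *open*. A query is *blind* if $c_i\le\tau$ on every unopened set.

A blind query never selects a level above $m$. To see this, put $s=\langle c_+,u_m\rangle$. A higher vertex has value at most $\lambda_{m+1}s+k\tau$. If $s>r/2$, this is less than $\lambda_ms$, and some vertex of level $m$ has value at least $\lambda_ms$. If $s\le r/2$, it is less than $r$, which the small ball attains. In particular, the answer is determined by the open sets.

Suppose that, as long as all queries are blind, the feedback and the stage changes are also determined by the open sets. Then $S_1,\dots,S_m$ determine a list of at most $N$ queries for stage $m$, obtained by simulating the game with the open sets only. The first non-blind query, if there is one, belongs to one of these $k$ lists. Each query has at most $\tau^{-2}$ coordinates above $\tau$. Hence

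$$
\Pr[\text{some query is not blind}]\le kN\cdot\frac{k^2\tau^{-2}}{n-k^2}\le r \tag{8}
$$

for a polynomially large $n$.

**Feasible plays.** Every play lies in the down-closed convex hull of $0$ and the previous answers. Indeed, that hull is itself an admissible constraint set for which the same answers are correct.

Let $Z_m\subseteq S_m$ index the level-$m$ vertices selected so far. If all queries have been blind, every play in stage $m$ therefore satisfies

$$
x_i\le r\qquad\text{for all }i\in S_m\setminus Z_m. \tag{9}
$$

**The rewards.** Take the least even $k\ge\sqrt{12N/\alpha}$, so that $k\le6\sqrt{N/\alpha}\le T$. Each stage lasts $\ell=\lfloor T/k\rfloor$ rounds. Leftover rounds have reward zero. In stage $m$, use

$$
f_t(x)=k^{-3/2}\sum_{i\in S_m}(1-e^{-kx_i}).
$$

This function is nonnegative, monotone, DR-submodular and $1$-Lipschitz. It depends only on an open set, so (8) applies. It is bounded by $k^{-1/2}$, and $f_t(u^*)\ge1/(3\sqrt k)$.

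If all queries are blind, (9) bounds the reward in stage $m$ by $|Z_m|k^{-3/2}+r\sqrt k$ per round. Since $\sum_m|Z_m|\le N$, the expected total reward is at most

$$
\ell\big(Nk^{-3/2}+2rk^{3/2}\big)\le\alpha\ell\sqrt k/6.
$$

The point $u^*$ earns at least $\ell\sqrt k/3$. The $\alpha$-regret is thus at least $\alpha\ell\sqrt k/6\ge\alpha T/(12\sqrt k)$. ∎

## D. Proof of Theorem 4: Concave Case

Use the constraint set of Appendix C, with the least even $k$ such that $k^2>2N$. Let $\phi_m(x)$ be $k^{-1/2}$ times the sum of the $k/2$ smallest entries of $x$ on $S_m$. It is a minimum of linear forms with nonnegative coefficients and norm at most one. Put $\beta=2r\sqrt k$ and

$$
f(x)=\mathbb E_{z\sim\mathrm{Unif}[0,r]^n}\ \min_{m\in[k]}\big\{\phi_m(x+z)+m\beta\big\}.
$$

Then $f$ is nonnegative, monotone, concave and $1$-Lipschitz. The averaging makes it continuously differentiable.

End stage $m$ as soon as $|Z_m|=k/2$. Because $N<k^2/2$, stage $k$ never ends.

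Suppose all queries so far have been blind, and let $x$ be played in stage $m$. By (9), $\phi_m(x+z)\le r\sqrt k=\beta/2$ for every shift $z$. Every term of index greater than $m$ therefore exceeds term $m$ by at least $\beta/2$. So near $x$ the function $f$ depends only on the open sets, and $f(x)\le(k+1)\beta\le4rk^{3/2}$. This verifies the hypothesis of (8).

Since $f\le2$ on $\mathcal K$, every play has expected value at most

$$
4rk^{3/2}+2r\le\frac\alpha{8\sqrt k}.
$$

On the other hand, $\phi_m(u^*)=1/(4\sqrt k)$ for all $m$, so $f(u^*)\ge1/(4\sqrt k)$. Every round has expected $\alpha$-regret at least $\alpha/(8\sqrt k)$, and $k\le4\sqrt N$. ∎

## E. Proof of Theorem 4: DR-Submodular Case

The instance has two parts. On the large part, no player can do noticeably better than the ratio $\alpha_*$. On the small part, which is worth $O(\epsilon)$, the player falls short unless it learns hidden labels. The labels are visible only while the large part is played at low value. Learning them gains only $O(\epsilon)$ per round, so occasional success cannot cancel the regret in expectation.

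Set

$$
\epsilon=\max\{T^{-1/4},100\zeta\}\le10^{-3},\qquad\tau=10^{-4},\qquad\theta=\tau\epsilon.
$$

### E.1 A function of five variables

Let

$$
h(s)=\epsilon(1-2s)_+^2,\qquad W(s)=e^{-s}\Big(1+\int_0^se^th(t)\,dt\Big),\qquad U=W-h=-W'.
$$

We have $h\le\epsilon$, $|h'|\le4\epsilon$ and $0\le h''\le8\epsilon$. Moreover, $-U'=U+h'$ and $U''=-U'-h''$. Hence $U,-U',U''$ lie in $[1/2,1]$ for $s<1/2$, and they equal $W$ for $s>1/2$. Also $W(s)\ge e^{-s}$ and $W(1)\ge(1+\epsilon/6)/e$.

Let $P(c)=e^{-c}$ on $[0,\tau]$ and $P(c)=e^{-\tau}(1+\tau-c)$ on $[\tau,1]$. Put

$$
Q(c,c_3)=e^{-c_3}P(\min\{c,1\})-e^{-3}(c-1)_+.
$$

For $a,c_1\in[0,1+\theta]$ and $b,c_2,c_3\in[0,2]$, write $s=b+\min\{a,\theta\}$ and $\bar a=(a-\theta)_+$. Define

$$
\begin{aligned}
\Psi&=W(s)-\bar aU(s)+\big[(\tau-c_1)_+-(1-\bar a)c_2\big]h(s)-(c_1-\tau)_+h(b+\theta)+4\epsilon\bar ac_2,\\
\Lambda&=\Psi+100\epsilon\,Q(c_1+c_2,c_3).
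\end{aligned}
$$

We claim that the partial derivatives of the Lipschitz function $\Lambda$ are nonpositive and nondecreasing in every variable.

*The region $a<\theta$.* Here $s=a+b$. All terms containing $h$ vanish unless $s<1/2$. In that range, their first and second derivatives in $(a,b)$ total at most $24\epsilon$ in absolute value, so those of $W(a+b)$ dominate and have the required signs.

Further, $\partial_{c_2}\Psi=-h(s)$. The derivative $\partial_{c_1}\Psi$ equals $-h(s)$ for $c_1<\tau$ and $-h(b+\theta)$ for $c_1>\tau$. These are nonpositive and nondecreasing in $a,b$. The jump at $c_1=\tau$ is upward because $s\le b+\theta$.

*The region $a>\theta$.* Here $s=b+\theta$ and

$$
\Psi=(1-\bar a)(U-c_2h)(s)+(1+\tau-c_1)h(s)+4\epsilon\bar ac_2.
$$

Both $U-c_2h$ and $h$ are nonnegative, nonincreasing and convex. Hence all second partial derivatives are nonnegative, and $\partial_b\Psi,\partial_{c_1}\Psi\le0$. We also have $\partial_a\Psi=-U+c_2(h+4\epsilon)\le-e^{-3}+10\epsilon<0$ and $\partial_{c_2}\Psi\le4\epsilon$.

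*The interface $a=\theta$.* Only $\partial_a\Psi$ can jump. Its left limit is $-U+[(\tau-c_1)_+-c_2]h'\le-U+4\epsilon c_2$, which is at most its right limit.

*The term $Q$.* Its partial derivatives are nonpositive and nondecreasing, including across $c=1$. Moreover, $\partial_cQ\le-e^{-3}$. Since $100e^{-3}>4$, we get $\partial_{c_2}\Lambda\le0$. This proves the claim.

Extend $\Lambda$ to all $b,c_2,c_3\ge0$ by capping these variables at $2$. This preserves the claim. For $a,c_1\le1$, define

$$
\Phi(z)=\Lambda(0)-\mathbb E_{t\sim\mathrm{Unif}[0,\theta/2]^5}\,\Lambda(z+t).
$$

Then $\Phi$ is nonnegative, monotone, DR-submodular and continuously differentiable. Its partial derivatives are at most $2$ in $a,b$ and at most $105\epsilon$ in $c_1,c_2,c_3$. In particular, the averaging lowers $\Lambda$ by at most $3\theta$.

### E.2 Regret in one round

Direct substitution gives $\Lambda(0)=1+100\epsilon+\theta$ and $\Lambda(1,0,1,0,0)\le102\theta$. Since $\zeta\le\epsilon/100$,

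$$
\mathrm{reg}(z):=(\alpha_*-\zeta)\Phi(1,0,1,0,0)-\Phi(z)\ge\Lambda(z)-\frac{1+100\epsilon}e-0.03\epsilon.
$$

Write $c=c_1+c_2$. Feasible points will satisfy $a+b\le1$ and $c+c_3\le1$, and at such points $\Phi\le2$. If in addition $a\le\theta$ and $c_1\le\tau$, then

$$
\Lambda=W(a+b)+(\tau-c)h(a+b)+100\epsilon\,Q(c,c_3). \tag{10}
$$

Call a play a *probe* if $a+b<1/2$. In the region of (10), $Q\ge0$ and $(\tau-c)h\ge-\epsilon$. Therefore

$$
\mathrm{reg}\ge\tfrac15\mathbf 1[\text{probe}]-40\epsilon. \tag{11}
$$

If also $c\le\tau$, then $Q=e^{-c-c_3}\ge1/e$, and so

$$
\mathrm{reg}\ge\frac\epsilon{6e}-0.03\epsilon\ge0.03\epsilon. \tag{12}
$$

### E.3 The random instance

Put $p=\lceil4/\theta\rceil$, $m=10/\tau$, $M=\lceil2050\epsilon T/\tau\rceil$ and $k=dM$, with $d$ chosen below. The variables lie in $[0,1]$. They are $x_{i,j}$ for $(i,j)\in[k]\times[p]$, and $y_{r,l,j,j'}$ for $(r,l,j,j')\in[d]\times[M]\times[m]^2$. The set $\mathcal K$ is given by

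$$
\sum_jx_{i,j}\le1\ \text{ for all }i,\qquad\sum_{j,j'}y_{r,l,j,j'}\le1\ \text{ for all }r,l.
$$

Its radius is $\sqrt{2k}$.

Draw hidden labels $A_i\in[p]$ and $B_{r,l},C_{r,l}\in[m]$ once, independently and uniformly. In each round, draw a fresh uniform $J\in[M]^d$. Abbreviate $y^r_{j,j'}=y_{r,J_r,j,j'}$, $B_r=B_{r,J_r}$ and $C_r=C_{r,J_r}$. Set

$$
a=\frac1k\sum_ix_{i,A_i},\qquad b=\frac1k\sum_i\sum_{j\ne A_i}x_{i,j},
$$

$$
c_1=\frac1d\sum_ry^r_{B_r,C_r},\qquad c_2=\frac1d\sum_r\sum_{j'\ne C_r}y^r_{B_r,j'},\qquad c_3=\frac1d\sum_r\sum_{j\ne B_r}\sum_{j'}y^r_{j,j'}.
$$

The reward $f_J=\Phi(a,b,c_1,c_2,c_3)$ is monotone and DR-submodular, because these linear forms have nonnegative coefficients. The indicator vector of the hidden labels is feasible and earns $\Phi(1,0,1,0,0)$ for every $J$. Since $\epsilon^4T\ge1$,

$$
2k\,\|\nabla f_J\|^2\le8p+2(105m\epsilon)^2M=O(\epsilon^3T). \tag{13}
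$$

### E.4 What the player can learn

Fix a deterministic player, and reveal $J$ to it after each round. We compare the real game with two reference games.

*Game 1* computes values and gradients using the right side of (10) everywhere in place of $\Lambda$, with the same averaging. This feedback does not involve $A$ or $C$. Conditional on $B$ and all the $J$'s, the plays are therefore fixed.

In each round, $a$ and $c_1$ are then averages of at least $d$ independent $[0,1]$ variables, with means at most $\theta/4$ and $\tau/10$ respectively. By Hoeffding's inequality, $a<\theta/2$ and $c_1<\tau/2$ in all rounds, except with probability $2Te^{-d\theta^2/8}$. Near such points, (10) holds for every shift. By induction on the rounds, the real game then coincides with Game 1.

*Game 2* further replaces $Q(c,c_3)$ by $e^{-c-c_3}$. Its feedback agrees with that of Game 1 whenever $c<\tau/2$. The sum $c+c_3$ does not involve $B$, and $h,h'$ vanish on $[1/2,\infty)$. Thus the feedback involves $B$ only at probes, and then only through the labels $B_{r,J_r}$, $r\in[d]$. Reveal these labels after each probe. Given the history, the unrevealed labels remain independent and uniform.

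Consider a round of Game 2 preceded by fewer than $\tau M/10$ probes. For each $r$, at most a fraction $\tau/10$ of the labels $B_{r,l}$ has been revealed. Given the history, $c$ is thus an average of $d$ independent $[0,1]$ variables, each with mean at most $\tau/10+1/m=\tau/5$. Hence $c<\tau/2$ in all such rounds, except with probability $Te^{-d\theta^2/8}$.

Choose $d$ so that $3Te^{-d\theta^2/8}\le\epsilon/200$. Outside the exceptional events, the real game falls into one of two cases.

- It has fewer than $\tau M/10$ probes. Then it coincides with Game 2 throughout, and (12) gives total regret at least $0.03\epsilon T$.
- It has at least $\tau M/10$ probes. Then (11) gives total regret at least $\tau M/50-40\epsilon T\ge\epsilon T$.

On the exceptional events, the total regret is at least $-2T$. Its expectation is therefore at least $\epsilon T/100$. Each $J$ is independent of the play in its round, so this also bounds the regret measured with $f=\mathbb E_Jf_J$. By averaging, every randomized player has regret at least $\epsilon T/100$ for some fixed labels.

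Finally, rescale the domain to radius $R$. By (13), we can multiply the rewards by a factor $\Theta\big(GR/\sqrt{\epsilon^3T}\big)$ and keep all gradient norms at most $G$. The regret becomes

$$
\Omega\big(GR\sqrt{T/\epsilon}\big)=\Omega\big(GR\min\{T^{5/8},\sqrt{T/\zeta}\}\big).\qquad∎
$$
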